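# Rigidity of the Transformation in Split Problems with Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

Let $K\subset\mathbb R^d$ have nonempty interior and be the sum of a compact convex set and a closed convex cone. We prove that the set of $K$-valued functions in $L^2((0,1);\mathbb R^d)$ has a nonaffine, weakly continuous, strongly monotone mapping onto itself if and only if $K$ has infinitely many affine symmetries of bounded displacement. For two such sets $K,K'$ containing no line, a weakly continuous, strongly monotone surjection between the corresponding sets of functions exists if and only if a strongly monotone affine mapping carries $K$ onto $K'$.

## 1. Introduction

Let $\mathbb C$ be a closed convex set in a real Hilbert space $\mathbb H$. Ma [1] gave an algorithm for the split problem

$$x\in \mathrm{VI}(\mathbb A,\Psi),\qquad \Psi(x)\in\mathrm{EP}(\varrho,\mathbb C),\tag{1}$$

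which couples a general variational inequality to an equilibrium problem; see [2] for a related problem. In the split feasibility problem [3] the transformation is linear, whereas (1) allows any weakly continuous, strongly monotone mapping $\Psi$ of $\mathbb C$ onto $\mathbb C$. This leads to the following question.

*Problem 1.* For which sets $\mathbb C$ can such a mapping $\Psi$ fail to be affine?

We study Problem 1 for the constraint $u(t)\in K$ in $L^2((0,1);\mathbb R^d)$, which is typical of optimal control and complementarity problems. We assume that $K$ has nonempty interior and is the sum of a compact convex set and a closed convex cone. This covers all convex bodies and all full-dimensional polyhedra and closed convex cones.

The answer is that a nonaffine $\Psi$ exists exactly when $K$ has infinitely many affine symmetries of bounded displacement (Theorem 11). Otherwise, we determine every possible $\Psi$ (Theorem 10). For instance, $\Psi$ is a multiplication operator on the cone of nonnegative functions, and it is the identity under box constraints. Theorem 10 also shows that such a surjection between two line-free constraints of our class forces them to be affinely equivalent. Finite dimensions behave differently: any smooth uniformly convex body is a strongly monotone image of any other of the same dimension [4].

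We have not found Problem 1 in the literature. The closest results assume either that the mapping acts locally or that it preserves distances. It is classical that weakly continuous superposition operators over a nonatomic measure are affine [5]. Feng and Leung [6] derive locality, on various spaces of continuous functions, from preservation of disjointness. Lenze [7] shows that surjective isometries between $L^2$-spaces with values in suitable irreducible Riemannian manifolds act pointwise, up to a measure-preserving change of variable. Our mappings are not assumed to have any of these properties, and they can be nonlocal.

The main step is to find a point of $K$ that $\Psi$ must respect and to linearize $\Psi^{-1}$ there. Locating a centre by shrinking sets goes back to Mazur and Ulam [8], and the sets we use come from Minkowski's measure of symmetry; see [9]. We also borrow the partial inverse of Spingarn [10], the observation of Visintin [11] that extreme values exclude oscillation, and the limit construction of Hyers [12].

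## 2. Basic Concepts

Put $\Omega=(0,1)$ and $\mathbb H=L^2(\Omega;\mathbb R^d)$. For a closed convex set $S\subset\mathbb R^d$, the set

$$\mathbb C(S)=\{u\in\mathbb H: u(t)\in S\text{ a.e.}\}\tag{2}$$

is convex and weakly closed. Vectors are identified with constant functions. Subsets of $\Omega$ are measurable, and "on $A$" means almost everywhere on $A$. We write $\operatorname{ext}$ and $\operatorname{ri}$ for extreme points and relative interior.

A mapping $T:\mathbb C(S)\to\mathbb H$ is called

(i) *$\zeta$-strongly monotone*, where $\zeta>0$, if $\langle Tu-Tv,u-v\rangle\ge\zeta\|u-v\|^2$ for all $u,v$;

(ii) *weakly continuous* if $u_n\rightharpoonup u$ implies $Tu_n\rightharpoonup Tu$;

(iii) *affine* if it preserves convex combinations;

(iv) *local* if $Tu=Tv$ on $\{u=v\}$ for all $u,v$.

A weakly continuous, strongly monotone surjection $\Psi:\mathbb C(K)\to\mathbb C(K')$ is called *admissible*. Given such a $\Psi$, a pair of closed convex sets $S\subset K$, $S'\subset K'$ is *matched* if $\{x\in S\}=\{\Psi x\in S'\}$ up to a null set, for every $x\in\mathbb C(K)$. The pair $(K,K')$ is matched. Testing on constants shows that one member of a matched pair is empty only if the other is.

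Let $\mathcal M$ be the class of sets in $\mathbb R^d$ with nonempty interior that are sums of a compact convex set and a closed convex cone. Such sums are known as Motzkin decomposable sets [13]. Let $\operatorname{Iso}(K,K')$ be the set of affine bijections $g$ of $\mathbb R^d$ with $gK=K'$, and let $Dg$ be the linear part of $g$. The symmetries of bounded displacement form the group

$$\operatorname{Aut}_b(K)=\Big\{g\in\operatorname{Iso}(K,K):\sup_{a\in K}|g(a)-a|<\infty\Big\}.\tag{3}$$

For $A\subset\Omega$, let $\mathcal P_n$ consist of the nonnull intersections of $A$ with the dyadic intervals of length $2^{-n}$. A bounded sequence in $\mathbb H$ is weakly null if its $n$th term vanishes off $A$ and has mean zero on every $P\in\mathcal P_n$.

For $0<\lambda<1$, sets $E_n\subset A$ are called *$\lambda$-mixing in $A$* if $|E_n\cap P|=\lambda|P|$ for all $P\in\mathcal P_n$. Such sets exist, and $1_{E_n}\to\lambda1_A$ weak* in $L^\infty$. The sets $A\setminus E_n$ are then $(1-\lambda)$-mixing in $A$.

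## 3. Useful Lemmas

The first two lemmas are known, and the next two are elementary.

**Lemma 2** (see [14, Chapter III]). *If $D\subset\mathbb H$ is nonempty, closed and convex, and $F:D\to\mathbb H$ is weakly continuous and strongly monotone, then some $x\in D$ satisfies $\langle Fx,v-x\rangle\ge0$ for all $v\in D$.*

**Lemma 3** (see [15, Theorem 18.5] and [13]). *Let $K\in\mathcal M$ contain no line. Then $Q=\overline{\operatorname{conv}}\operatorname{ext}K$ is nonempty and compact, and $K=Q+R$, where $R$ is the recession cone of $K$.*

By measurable selection, we then also have $\mathbb C(K)=\mathbb C(Q)+\mathbb C(R)$.

**Lemma 4.** *Let $A\subset\Omega$ and $f\in\mathbb H$, and let $S\subset\mathbb R^d$ be closed and convex.*

(i) *Let $(E_n)$ be $\lambda$-mixing in $A$, and let $f_n\rightharpoonup f$ with $f_n=0$ off $E_n$. Then $\|f\|\le\sqrt\lambda\sup_n\|f_n\|$. If $\nu\in\mathbb R^d$, $\beta\in L^1$ and $\nu\cdot f_n\le\beta$ on $E_n$, then $\nu\cdot f\le\lambda\beta$ on $A$. If $f_n\in S$ on $E_n$, then $f\in\lambda S$ on $A$.*

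(ii) *Let $M<\infty$. Suppose that for every $\lambda\in(0,1)$ there are $\lambda$-mixing sets $E_n$ in $A$ and functions $f_n\rightharpoonup f$ with $\|f_n\|\le M$ and $f_n\in S$ on $A\setminus E_n$. Then $f\in S$ on $A$.*

(iii) *If $O\subset\mathbb R^d$ is bounded and $f\in\overline{\operatorname{conv}}\,O$ on $A$, then there are $f_n\rightharpoonup f$ with $f_n\in O$ on $A$ and $f_n=f$ off $A$.*

*Proof.* (i) We have $\|f\|^2=\lim\langle f_n,1_{E_n}f\rangle$ and $\|1_{E_n}f\|^2\to\lambda\|f\|^2$, which gives the norm bound. For the second claim, integrate over $B\cap E_n$ for arbitrary $B\subset A$ and pass to the limit. The third follows because $S$ is a countable intersection of half-spaces.

(ii) Passing to a subsequence and applying (i) to $E_n$ and $A\setminus E_n$, we get $1_Af=f'_\lambda+(1-\lambda)f''_\lambda$, with $\|f'_\lambda\|\le M\sqrt\lambda$ and $f''_\lambda\in S$ on $A$. Let $\lambda\to0$.

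(iii) On each $P\in\mathcal P_n$, approximate the mean of $f$ within $1/n$ by a convex combination of points of $O$. Subdivide $P$ according to the weights and assign these points as values. □

**Lemma 5.** *Let $S$ be closed and convex with $0\in S$. Let $T:\mathbb C(S)\to\mathbb H$ be norm continuous, local and affine, with $T0=0$. Then $(Tu)(t)=G(t)u(t)$ for a measurable family of linear mappings $G(t):\operatorname{span}S\to\mathbb R^d$.*

*Proof.* The restriction of $T$ to constants extends linearly to $\operatorname{span}S$, and its values on a basis define $G$. Locality gives the formula for simple functions, and continuity gives it in general. □

In Lemmas 6–8, $\Psi:\mathbb C(K)\to\mathbb C(K')$ is admissible with constant $\zeta$. We put $J=\Psi^{-1}$ and $L=1/\zeta$.

**Lemma 6.** (i) *$J$ is $L$-Lipschitz and weakly continuous, and $\Psi$ is bounded on bounded sets.*

(ii) *Fix $E\subset\Omega$. For $u\in\mathbb C(K)$ and $w\in\mathbb C(K')$, there is exactly one $x\in\mathbb C(K)$ with $x=u$ off $E$ and $\Psi x=w$ on $E$. Both $x$ and $\Psi x$ depend weakly continuously on $(u,w)$.*

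*Proof.* (i) Strong monotonicity gives the Lipschitz bound. If $y_n\rightharpoonup y$, then $(Jy_n)$ is bounded and each of its weak subsequential limits $x$ satisfies $\Psi x=y$. Hence $J$ is weakly continuous. The last claim holds because bounded sequences have weakly convergent subsequences.

(ii) Let $D=\{v\in\mathbb C(K):v=u\text{ off }E\}$. By Lemma 2, some $x\in D$ satisfies $\langle\Psi x-w,v-x\rangle\ge0$ for all $v\in D$. Surjectivity allows us to define

$$x'=J(1_Ew+1_{E^c}\Psi x),\qquad v=1_Ex'+1_{E^c}u\in D.$$

Then

$$\zeta\|x'-x\|^2\le\langle1_E(w-\Psi x),x'-x\rangle=\langle w-\Psi x,v-x\rangle\le0.$$

Thus $x'=x$, and $\Psi x=w$ on $E$. Two solutions $x,\tilde x$ satisfy $\langle\Psi x-\Psi\tilde x,x-\tilde x\rangle=0$, so they coincide.

Since $x-u$ vanishes off $E$, we have $\zeta\|x-u\|^2\le\langle w-\Psi u,x-u\rangle$. Weakly convergent data therefore give bounded solutions. Each weak subsequential limit solves the problem for the limiting data, and uniqueness gives continuity. □

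**Lemma 7.** *If $(S,S')$ is matched and $y\in\mathbb C(K')$, then $Jy\in\operatorname{ext}S$ on $\{y\in\operatorname{ext}S'\}$.*

*Proof.* Put $x=Jy$ and $A=\{y\in\operatorname{ext}S'\}$, so that $x\in S$ on $A$. If the claim fails, measurable selection gives a bounded function $h\ne0$, vanishing off $A$, with $x\pm h\in S$ on $A$.

Take $\frac12$-mixing sets $E_n$ in $A$. Put $\sigma_n=1_{E_n}-1_{A\setminus E_n}$ and $y_n=\Psi(x+\sigma_nh)$. Then $y_n\rightharpoonup y$ and $y_n\in S'$ on $A$. By Lemma 4(i), along a subsequence,

$$1_{E_n}y_n\rightharpoonup \tfrac12y^+,\qquad 1_{A\setminus E_n}y_n\rightharpoonup\tfrac12y^-,$$

where $y^\pm\in S'$ on $A$. Extremality gives $y^+=y^-=y$ on $A$. Hence $\zeta\|h\|^2\le\langle y_n-y,\sigma_nh\rangle\to0$, a contradiction. □

**Lemma 8.** *If $(S,S')$ is a matched pair of nonempty compact sets, then $(\{c\},\{c'\})$ is matched for some $c\in\operatorname{ri}S$ and $c'\in\operatorname{ri}S'$.*

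*Proof.* For a nonempty compact convex set $F$ and $0<\lambda<1$, define

$$F_\lambda=\bigcap_{z\in F}\big(\lambda z+(1-\lambda)F\big).\tag{4}$$

This is a compact convex subset of $\operatorname{ri}F$, and it is nonempty for small $\lambda$. We first show that $(F_\lambda,F'_\lambda)$ is matched whenever $(F,F')$ is a matched pair of nonempty compact sets.

Fix $x\in\mathbb C(K)$ and $z\in F'$. Put $A=\{x\in F_\lambda\}$ and take $\lambda$-mixing sets $E_n$ in $A$. For $\omega=(\omega_P)\in F^{\mathcal P_n}$, Lemma 6 gives a unique $x^\omega$ with

$$x^\omega=x\text{ off }A,\qquad x^\omega=\omega_P\text{ on }P\setminus E_n,\qquad\Psi x^\omega=z\text{ on }E_n.$$

Since $(F,F')$ is matched, $x^\omega\in F$ on $E_n$. Its mean $m_P(\omega)$ over $P\cap E_n$ therefore lies in $F$, and it is continuous in $\omega$. The mean $\bar x_P$ of $x$ over $P$ lies in $F_\lambda$. By (4),

$$\omega\longmapsto\left(\frac{\bar x_P-\lambda m_P(\omega)}{1-\lambda}\right)_{P\in\mathcal P_n}$$

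maps $F^{\mathcal P_n}$ into itself. By Brouwer's theorem it has a fixed point. Let $x_n$ be the corresponding function.

Then $x_n\in F$ on $A$, and $x_n$ has the same mean as $x$ on each $P\in\mathcal P_n$. Thus $x_n\rightharpoonup x$ and $\Psi x_n\rightharpoonup\Psi x$. Since $\Psi x_n=z$ on $E_n$ and $\Psi x_n\in F'$ on $A\setminus E_n$, Lemma 4(i) gives $\Psi x\in\lambda z+(1-\lambda)F'$ on $A$. Letting $z$ run through a countable dense subset of $F'$, we obtain $\Psi x\in F'_\lambda$ on $A$. The converse implication has the same proof, because Lemma 6(ii) is symmetric in $\Psi$ and $J$ after replacing $E$ by its complement.

We can therefore choose a matched pair of nonempty compact sets $F\subset\operatorname{ri}S$, $F'\subset\operatorname{ri}S'$ with $\dim F$ minimal. Suppose that $\dim F>0$. Identify the affine hull of $F$ with a Euclidean space, and let $s_F$ be the support function. Then

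$$F_\lambda=\big\{a:\nu\cdot a\le s_F(\nu)-\lambda\big(s_F(\nu)+s_F(-\nu)\big)\text{ for all }|\nu|=1\big\}.\tag{5}$$

These sets decrease with $\lambda$ and are empty for $\lambda>1/2$. By compactness, there is a largest $\lambda$ with $F_\lambda\ne\emptyset$. For this value, $\dim F_\lambda<\dim F$: an interior point would satisfy (5) with uniform slack, allowing $\lambda$ to increase. This contradicts minimality, so $F$ is a point.

Finally, $F_{3/4}=F\neq\emptyset$ implies $F'_{3/4}\ne\emptyset$. Hence $F'$ is also a point. □

The last lemma constructs nonaffine transformations.

**Lemma 9.** *Let $K$ be closed and convex with nonempty interior. Let $(g_s)_{s\in\mathbb R}$ be a nontrivial smooth one-parameter subgroup of $\operatorname{Iso}(K,K)$, with generator $\xi=\frac{d}{ds}g_s|_{s=0}$. If $|\xi|^2\le\ell$ on $K$ for some affine function $\ell$, then $\mathbb C(K)$ has a nonaffine admissible self-mapping.*

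*Proof.* Choose $a$ and $r\in(0,1]$ such that $\xi(a)\ne0$ and the closed ball $B(a,2r)$ lies in $K$. Put $M=\max_{B(a,r)}\sqrt\ell$. Choose $\varepsilon>0$ such that $\varepsilon M\le1/5$, $g_{\varepsilon r}(a)\ne a$, and $\|Dg_s-I\|\le1/4$ for $0\le s\le\varepsilon$. With $\bar u=\int_\Omega u$, define

$$\theta(u)=\varepsilon\max\{r-|\bar u-a|,0\},\qquad\Psi u=g_{\theta(u)}\circ u.\tag{6}$$

This is a weakly continuous self-mapping of $\mathbb C(K)$, and

$$(\Psi u-u)-(\Psi v-v)=(Dg_{\theta(u)}-I)(u-v)+\int_{\theta(v)}^{\theta(u)}Dg_s\,\xi(v)\,ds.\tag{7}$$

We may assume that $\theta(u)\le\theta(v)$. If $\theta(v)=0$, the integral vanishes. Otherwise, $\|\xi(v)\|^2\le\ell(\bar v)\le M^2$. Since $\theta$ is $\varepsilon$-Lipschitz, the norm of (7) is at most $\frac12\|u-v\|$. Thus $\Psi$ is $\frac12$-strongly monotone.

For $y\in\mathbb C(K)$, the continuous function $s\mapsto\theta(g_{-s}\circ y)$ has a fixed point $s\in[0,\varepsilon]$. Then $\Psi(g_{-s}\circ y)=y$, so $\Psi$ is onto. It fixes the constants in $B(a,2r)\setminus B(a,r)$ and moves $a$, so it is not affine. □

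## 4. Main Results

We first describe admissible mappings between two constraint sets and then answer Problem 1 for the class $\mathcal M$.

**Theorem 10.** *Let $K,K'\in\mathcal M$ contain no line.*

(i) *An admissible mapping $\mathbb C(K)\to\mathbb C(K')$ exists if and only if $\operatorname{Iso}(K,K')$ has a strongly monotone element.*

(ii) *If $\operatorname{Aut}_b(K)$ is finite, the admissible mappings with constant $\zeta$ are exactly*

$$(\Psi u)(t)=g_t(u(t)),\tag{8}$$

*where the $g_t\in\operatorname{Iso}(K,K')$ are $\zeta$-strongly monotone and have coefficients in $L^\infty(\Omega)$.*

(iii) *If $K$ is bounded and strictly convex, then for every admissible $\Psi$ and every $u\in\mathbb C(K)$, we have $(\Psi u)(t)\in\{g(u(t)):g\in\operatorname{Iso}(K,K')\}$ for almost every $t$.*

*Proof.* Every mapping (8) is admissible, since its pointwise inverse also has bounded coefficients. This proves the sufficiency in (i) and (ii).

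Now let $\Psi$ be admissible with constant $\zeta$, and put $J=\Psi^{-1}$ and $L=1/\zeta$. Write $K=Q+R$ and $K'=Q'+R'$ as in Lemma 3, and put $V=\operatorname{span}R$ and $V'=\operatorname{span}R'$. We may translate $K$ and $K'$ independently, so we assume that $0\in Q\cap Q'$. Below, $y$ and $\tilde y$ range over $\mathbb C(K')$.

*Step 1 (locality up to a bounded error).* Lemma 7 for $(K,K')$, Lemma 4(iii), and weak continuity give

$$Jy\in Q\quad\text{on }\{y\in Q'\}.\tag{9}$$

Suppose that a closed convex set $Z\ni0$ satisfies

$$Jy-J\tilde y\in Z\quad\text{on }\{y=\tilde y\in Q'\}\tag{10}$$

for all $y,\tilde y$. We claim that, for all $y,\tilde y$ and $0<\lambda<1$,

$$Jy-J\tilde y\in Z\quad\text{on }\{y=\tilde y\},\tag{11}$$

$$J(\lambda y+(1-\lambda)\tilde y)-\lambda Jy-(1-\lambda)J\tilde y\in\mathbb C(Z).\tag{12}$$

Write $y=q+\rho$ with $q\in\mathbb C(Q')$ and $\rho\in\mathbb C(R')$. Take $\lambda$-mixing sets $E_n$ in $A=\{y=\tilde y\}$. Obtain $y_n,\tilde y_n$ by replacing both $y$ and $\tilde y$ on $A$ with $q+\lambda^{-1}1_{E_n}\rho$. The functions $Jy_n-J\tilde y_n$ converge weakly to $Jy-J\tilde y$, have norm at most $L\|y-\tilde y\|$, and lie in $Z$ on $A\setminus E_n$. Lemma 4(ii) gives (11).

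Next take $\lambda$-mixing sets $E_n$ in $\Omega$. By (11),

$$J(1_{E_n}y+1_{E_n^c}\tilde y)-1_{E_n}Jy-1_{E_n^c}J\tilde y\in\mathbb C(Z).$$

Passing to the weak limit gives (12). By (9), all of this applies to $Z=Q-Q$.

*Step 2 (the pair $(Q,Q')$ is matched).* For $\rho\in\mathbb C(R')$, relations (9) and (12) bound $J\rho-\frac12J(2\rho)$ in $L^\infty$, uniformly in $\rho$. Hence the limit

$$\kappa\rho=\lim_{k\to\infty}2^{-k}J(2^k\rho)$$

exists and belongs to $\mathbb C(R)$. The mapping $\kappa$ is Lipschitz and vanishes at $0$. By (11) and (12), it is local and affine. Lemma 5 represents it by linear mappings $\kappa(t):V'\to V$ with $\kappa(t)R'\subset R$.

Apply (12) with $\tilde y=2^k\rho$ and $\lambda=1-2^{-k}$, and let $k\to\infty$. This gives

$$J(y+\rho)-Jy-\kappa\rho\in\mathbb C(Q-Q).\tag{13}$$

Suppose that $S,S'$ are closed convex sets with $Jy\in S$ on $\{y\in S'\}$ for every $y$. Then

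$$J(y+\rho)-\kappa\rho\in S\quad\text{on }\{y\in S'\}.\tag{14}$$

Indeed, take $\lambda$-mixing sets $E_n$ in $A=\{y\in S'\}$ and put $\rho_n=(\lambda^{-1}1_{E_n}+1_{A^c})\rho$. The functions $J(y+\rho_n)-\kappa\rho_n$ converge weakly to $J(y+\rho)-\kappa\rho$ and lie in $S$ on $A\setminus E_n$. By (13), they are bounded independently of $n$ and $\lambda$. Thus Lemma 4(ii) applies.

Now let $x\in\mathbb C(K)$ and decompose $\Psi x=q+\rho$ as before. By (9) and (14), $x-\kappa\rho\in\mathbb C(Q)$. We draw two consequences.

First, take $x=kr$, where $k\in\mathbb N$ and $r$ runs through a countable dense subset of $R$. We get $r\in\kappa(t)R'+k^{-1}Q$. Hence

$$\kappa(t)R'\text{ is dense in }R\text{ for almost every }t.\tag{15}$$

Second, for arbitrary $x$ we have $x\pm\kappa\rho\in\mathbb C(K)$, so $\kappa\rho=0$ on $A=\{x\in\operatorname{ext}K\}$. By (13), the set $\{J(s1_A\rho):s>0\}$ is bounded. Lemma 6(i) then forces $1_A\rho=0$, so $\Psi x\in Q'$ on $A$. Lemma 4(iii) extends this conclusion to $\{x\in Q\}$. Together with (9), this shows that $(Q,Q')$ is matched.

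*Step 3 (the centre).* By Lemma 8 and a further translation, we may assume that $0\in\operatorname{ri}Q\cap\operatorname{ri}Q'$ and that $(\{0\},\{0\})$ is matched. Relations (9)–(15) remain valid with the same $\kappa(t)$. Let $\gamma,\gamma'$ be the Minkowski functionals of $Q,Q'$ on $U=\operatorname{span}Q$ and $U'=\operatorname{span}Q'$.

Let $0<\varepsilon<1$ and $y\in\varepsilon K'$ on $B$. For $\varepsilon$-mixing sets $E_n$ in $B$, put

$$y_n=(\varepsilon^{-1}1_{E_n}+1_{B^c})y\in\mathbb C(K').$$

Then $Jy_n\rightharpoonup Jy$, and $Jy_n=0$ on $B\setminus E_n$. If $y\in\varepsilon Q'$ on $B$, Lemma 4(i) gives $Jy\in\varepsilon Q$ on $B$. The same reasoning applies to $\Psi$. Thus $(\varepsilon Q,\varepsilon Q')$ is matched, and rational values of $\varepsilon$ give

$$\gamma(Jy)=\gamma'(y)\quad\text{on }\{y\in Q'\}.\tag{16}$$

If $\tilde y=y$ on $B$, the same construction gives $y_n-\tilde y_n=y-\tilde y$, and $1_B(Jy_n-J\tilde y_n)$ vanishes off $E_n$. The norm bound in Lemma 4(i) yields

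$$\|1_B(Jy-J\tilde y)\|\le L\sqrt\varepsilon\,\|y-\tilde y\|\quad\text{if }y=\tilde y\in\varepsilon K'\text{ on }B.\tag{17}$$

*Step 4 (linearization at the centre).* Fix $A\subset\Omega$ and $w\in\mathbb C(K')$. For $\varepsilon\in\{2^{-k}:k\ge1\}$ and $h\in\mathbb C(K')$, put

$$T_\varepsilon h=\varepsilon^{-1}1_AJ(\varepsilon1_Ah+1_{A^c}w).$$

These mappings are $L$-Lipschitz and weakly continuous, and $T_\varepsilon0=0$. By (17),

$$\|1_B(T_\varepsilon h-T_\varepsilon\tilde h)\|\le L\sqrt\varepsilon\,\|h-\tilde h\|\quad\text{if }h=\tilde h\text{ on }B.\tag{18}$$

For arbitrary $h,\tilde h$, take $\lambda$-mixing sets $E_n$ in $\Omega$ and put $h_n=1_{E_n}h+1_{E_n^c}\tilde h$. Applying (18) on $E_n$ and on $E_n^c$, we get

$$\|T_\varepsilon h_n-1_{E_n}T_\varepsilon h-1_{E_n^c}T_\varepsilon\tilde h\|^2\le L^2\varepsilon\big(\|h_n-h\|^2+\|h_n-\tilde h\|^2\big)=L^2\varepsilon\|h-\tilde h\|^2.$$

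In the weak limit this becomes

$$\|T_\varepsilon(\lambda h+(1-\lambda)\tilde h)-\lambda T_\varepsilon h-(1-\lambda)T_\varepsilon\tilde h\|\le L\sqrt\varepsilon\,\|h-\tilde h\|.\tag{19}$$

Since $T_{\varepsilon/2}h=2T_\varepsilon(h/2)$, it follows that $\|T_{\varepsilon/2}h-T_\varepsilon h\|\le2L\sqrt\varepsilon\|h\|$. Summing a geometric series, we find a norm limit $Th$ with

$$\|T_\varepsilon h-Th\|\le7L\sqrt\varepsilon\,\|h\|.\tag{20}$$

By (18) and (19), the Lipschitz mapping $T$ is local and affine. Lemma 5 gives $Th=Gh$ for a measurable family of $d\times d$ matrices $G(t)$.

We identify $G$ on $A$. For a constant $a\in Q'$, (16) gives $T_\varepsilon a\in Q$ and $\gamma(T_\varepsilon a)=\gamma'(a)$ on $A$. Using a countable dense set of $a$, we see that for almost every $t\in A$, the matrix $G(t)$ maps $U'$ into $U$ with $\gamma\circ G(t)=\gamma'$. In particular, it is injective on $U'$.

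Also, $\dim U\le\dim U'$. Otherwise some nonzero $v\in Q$ would be orthogonal to $U'$, giving $\zeta|v|^2\le\langle\Psi v-\Psi0,v\rangle=0$. Consequently, $G(t)Q'=Q$.

For a constant $r\in R'$, (14) with $S=S'=\{0\}$ gives $T_\varepsilon r=\kappa r$ on $A$. Thus, for almost every $t\in A$, the matrix $G(t)$ belongs to

$$\mathcal G(t)=\{N\in\mathbb R^{d\times d}:NQ'=Q,\ N|_{V'}=\kappa(t)\}.$$

This set depends on neither $A$ nor $w$. By (15), every $N\in\mathcal G(t)$ maps $K'$ onto a dense subset of $K$. Since $K$ has interior, $N$ is invertible, and hence $NK'=K$.

Let $G_0$ be the family obtained for $A=\Omega$. Then $\mathcal G(t)=\mathcal G_0G_0(t)$, where

$$\mathcal G_0=\{N\in\mathbb R^{d\times d}:NQ=Q,\ N|_V=I\}\subset\operatorname{Aut}_b(K).\tag{21}$$

The group $\mathcal G_0$ is compact because $U+V=\mathbb R^d$. So $\mathcal G(t)$ is compact and depends measurably on $t$.

For $A=\Omega$, the inequality $\langle Jy-J\tilde y,y-\tilde y\rangle\ge\zeta\|Jy-J\tilde y\|^2$ passes to $T_\varepsilon$ and to $T$. Test it on functions $1_Ba$ and $1_B\tilde a$ with $a,\tilde a\in K'$. Since $K'$ has interior, for almost every $t$ we obtain $G_0(t)v\cdot v\ge\zeta|G_0(t)v|^2$ for all $v\in\mathbb R^d$. Thus $G_0(t)^{-1}$ is a $\zeta$-strongly monotone element of $\operatorname{Iso}(K,K')$. This proves (i).

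Finally, given $y$ and $A\subset\{y\in\varepsilon K'\}$, take $w=y$ and $h=\varepsilon^{-1}1_Ay$ in (20). We get

$$\int_A\operatorname{dist}(Jy,\mathcal Gy)^2\le49L^2\varepsilon\int_A|y|^2.$$

As $A$ is arbitrary,

$$\operatorname{dist}(Jy,\mathcal Gy)\le7L\sqrt\varepsilon\,|y|\quad\text{on }\{y\in\varepsilon K'\}.\tag{22}$$

*Step 5 (from the centre to the extreme points).* Put $X=\{re:0\le r\le1,\ e\in\operatorname{ext}Q'\}$. We prove that

$$Jy\in\mathcal Gy\quad\text{on }\{y\in X\}.\tag{23}$$

This is clear where $y=0$. Fix $r\in(0,1)$ and let $A=\{y\in r\operatorname{ext}Q'\}$. Write $y=re$ and $Jy=rp$ on $A$. Lemma 7 for $(rQ,rQ')$ gives $p\in\operatorname{ext}Q$ on $A$.

Take $\varepsilon=2^{-k}<r$, define $\lambda$ by $\lambda\varepsilon+1-\lambda=r$, and take $\lambda$-mixing sets $E_n$ in $A$. Let $y_n$ equal $\varepsilon e$ on $E_n$, $e$ on $A\setminus E_n$, and $y$ off $A$. Then $y_n\rightharpoonup y$. By (16) and Lemma 4(i), along a subsequence,

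$$1_{E_n}Jy_n\rightharpoonup\lambda\varepsilon z,\qquad1_{A\setminus E_n}Jy_n\rightharpoonup(1-\lambda)\tilde z,$$

with $z,\tilde z\in Q$ on $A$. Since $rp=\lambda\varepsilon z+(1-\lambda)\tilde z$ there, extremality gives $z=p$.

Now apply (22) to $y_n$ on $E_n$ and use Lemma 4(i). For each $\nu\in\mathbb R^d$, we obtain

$$\nu\cdot p\le\max_{N\in\mathcal G}\nu\cdot Ne+7L\sqrt\varepsilon\,|\nu||e|\quad\text{on }A.$$

Let $\varepsilon\to0$ and let $\nu$ run through a countable dense set. Then $p\in\operatorname{conv}(\mathcal Ge)\subset Q$ on $A$. Since $p$ is extreme, $p\in\mathcal Ge$. This proves the inclusion in (23) on $A$.

For the general case, on $\{y\in X\setminus\{0\}\}$ replace $y$ by $r_ky/\gamma'(y)$, where the simple functions $r_k$ take values in $(0,1)$ and converge uniformly to $\gamma'(y)$. The case just proved applies to each value of $r_k$. Norm continuity of $J$ and compactness of $\mathcal G(t)$ give (23).

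If $K$ is bounded and strictly convex, then so is $K'$ by (i). In that case $X=K'$, and (iii) follows.

*Step 6 (finite symmetry groups).* Suppose that $\operatorname{Aut}_b(K)$ is finite. By (21), $\mathcal G(t)$ is finite. Put $B=\{y=\tilde y\in\operatorname{ext}Q'\}$. Let $B_k$ be the set of $t\in B$ at which distinct points of $\mathcal G(t)y(t)$ are at least $1/k$ apart. These sets cover $B$ up to a null set.

For $m\in\mathbb N$ and $0\le j\le m$, put $x_j=J\big(y+\frac jm(\tilde y-y)\big)$. By (23), $x_j\in\mathcal Gy$ on $B$. Therefore

$$|B_k\cap\{Jy\ne J\tilde y\}|\le k^2\sum_{j=1}^m\|x_j-x_{j-1}\|^2\le\frac{k^2L^2\|y-\tilde y\|^2}{m}.$$

Letting $m\to\infty$, we find $Jy=J\tilde y$ on $B$.

On $\{y=\tilde y\in Q'\}$, replace both functions by the same $\operatorname{ext}Q'$-valued approximations from Lemma 4(iii). Passing to the weak limit gives (10) with $Z=\{0\}$. By (12), $J$ is affine.

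Since $J0=0$, we have $T_\varepsilon=J$ for $A=\Omega$. Hence $\Psi u=G_0^{-1}u$. The matrices $G_0(t)^{-1}$ are uniformly bounded on $U$, because they map $Q$ onto $Q'$. For $r\in R$, the function $\phi\,G_0^{-1}r=\Psi(\phi r)$ lies in $\mathbb H$ for every nonnegative $\phi\in L^2$, so $G_0^{-1}r\in L^\infty$. As $U+V=\mathbb R^d$, the family $G_0^{-1}$ is essentially bounded. Undoing the translations gives (8). □

**Theorem 11.** *Let $K\in\mathcal M$. There is a nonaffine, weakly continuous, strongly monotone mapping of $\mathbb C(K)$ onto itself if and only if $\operatorname{Aut}_b(K)$ is infinite.*

*Proof.* If $K$ contains a line, the translations along it belong to $\operatorname{Aut}_b(K)$ and satisfy the hypothesis of Lemma 9. Both assertions then hold. Assume from now on that $K$ contains no line.

If $\operatorname{Aut}_b(K)$ is finite, Theorem 10(ii) shows that every admissible self-mapping is affine.

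Suppose that it is infinite, and let $Q,R,V$ be as above. Every symmetry of $K$ preserves $Q$, and its displacement is bounded exactly when its linear part is the identity on $V$. Thus $\operatorname{Aut}_b(K)$ consists of the affine mappings $g$ with $gQ=Q$ and $Dg|_V=I$. Since $Q+R$ has interior, this is a compact subgroup of the affine group.

An infinite compact Lie group contains a nontrivial one-parameter subgroup. The linear part of its generator vanishes on $V$, so the generator is bounded on $Q+R$. Lemma 9 applies with a constant $\ell$. □

**Corollary 12.** *Let $K\in\mathcal M$, and let $\Psi$ be an admissible self-mapping of $\mathbb C(K)$ with constant $\zeta$.*

(i) *If $K$ is a polyhedron or a cone and contains no line, then $\Psi$ has the form* (8). *This includes the second-order and positive semidefinite cones.*

(ii) *If $K=[0,\infty)$, then $\Psi u=mu$ for some $m\in L^\infty$ with $m\ge\zeta$.*

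(iii) *If $K$ is a product of compact intervals, then $\Psi$ is the identity.*

(iv) *If $K$ is the Euclidean unit ball and $d\ge2$, then $\Psi$ need not be affine, but $|\Psi u|=|u|$ almost everywhere for every $u$.*

*Proof.* In (i), an element of $\operatorname{Aut}_b(K)$ is determined by the permutation it induces on the finitely many extreme points. So Theorem 10(ii) applies, and (ii) is a special case. In (iii), the linear part of a symmetry permutes the coordinate axes. Strong monotonicity makes its diagonal entries positive, which leaves only the identity. Part (iv) follows from Theorems 11 and 10(iii). □

In case (ii), $\mathrm{VI}(\mathbb A,\Psi)$ is the solution set of the ordinary complementarity problem for $\mathbb A$. In case (iii), problem (1) simply asks for a common solution of a classical variational inequality and an equilibrium problem.

*Remark 13.* Neither weak continuity nor surjectivity can be omitted. On $\mathbb C([0,1])$, the nonaffine mapping $u\mapsto(u+u^2)/2$ is strongly monotone and onto. The nonaffine self-mapping $u\mapsto u/2+\bar u^2/8$ is strongly monotone and weakly continuous.

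The criterion of Theorem 11 also fails outside $\mathcal M$. The set $K=\{a\in\mathbb R^2:a_2\ge a_1^2\}$ contains arbitrarily large discs and no line, so $\operatorname{Aut}_b(K)$ is trivial. However, it is preserved by

$$g_s(a)=(a_1+s,\ a_2+2sa_1+s^2),$$

whose generator satisfies $|\xi(a)|^2\le1+4a_2$ on $K$. Lemma 9 therefore gives a nonaffine admissible mapping. For closed convex sets outside $\mathcal M$, we do not know whether the condition of Lemma 9 is necessary.
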